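# Nearly Linear-Size Compatible Communication Graphs with Applications to Distributed PI-Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stability criterion for distributed PI frequency control requires that $x^T\mathcal L_k\mathcal L_cx\ge0$ for all $x$, where $\mathcal L_k$ and $\mathcal L_c$ are the Laplacians of the power grid and of the communication graph. This paper asks how many communication links the criterion needs. We prove that for every connected undirected grid on $n$ buses, with arbitrary positive weights, there exists a connected weighted communication graph with $O(n\log^8n)$ links that meets it. Links between buses that share no line are essential: on some grids, a graph that follows the lines needs $\Omega(n^{3/2})$ links to meet the criterion. The sparse graph depends only on the grid. For the linearized swing equation it gives frequency restoration and proportional power sharing for all positive proportional and integral gains, provided that the averaging gain is then taken small enough.

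## I. Introduction

A distributed controller is attractive only if it needs few communication links. When a stability condition ties the communication graph to the plant, one therefore wants to know how many links the condition costs.

We study this question for the distributed PI-controller of Andreasson, Dimarogonas, Sandberg and Johansson [1], which builds on [2]. Their criterion allows arbitrary unequal integral gains, and hence arbitrary power sharing ratios. It assumes that the averaging gain is small and that $x^T\mathcal L_k\mathcal L_cx\ge0$ for all $x$. We call such a communication graph *compatible* with the grid. The design suggested in [1] is to make $\mathcal L_c$ a multiple of $\mathcal L_k$. The same design is used to meet related conditions for HVDC systems [3] and DC microgrids [4]. The uniformly weighted complete graph is also compatible. However, eliminating the load buses typically makes $\mathcal L_k$ dense [5], and then both designs need on the order of $n^2$ links. Arbitrary connected graphs can be used if the controller is scaled differently [6] or its integral action is slow [7]. Here we keep the controller and the condition of [1].

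The natural tool for removing links is spectral sparsification, which approximates any Laplacian quadratic form by a reweighted subgraph with $O(n)$ edges [8]. Stronger notions of approximation are treated in [9], and subgraphs that preserve low eigenvectors in [10]. These results do not give compatibility, and we know of no published subquadratic bound for it.

We first show that no method which returns a subgraph can guarantee compatibility with $o(n^{3/2})$ edges. We then show that $O(n\log^8n)$ freely placed links always suffice. This is optimal up to the logarithmic factor, since connectivity requires $n-1$ links. The main step replaces the grid by a different graph, which is compatible with it and can be sparsified.

Several tools are borrowed. We use the divisible sandpile [11] as a substitute for the Calderón–Zygmund decomposition. We test flows against an optimal transport map, following an idea of Serre [12], with the cell construction of [13]. Our entropy estimate is in the spirit of the localization bounds for electrical flows [14], [15]. Edges are removed by a discrepancy walk as in [9], [16].

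Section II states the problem. Section III proves the lower bound for communication along the lines, and Section IV proves the main theorem. Section V applies it to frequency control, and Section VI concludes.

## II. Model and problem setup

A *Laplacian* is the Laplacian matrix of an undirected graph with nonnegative weights on $n\ge3$ buses. Its *edges* are the pairs of positive weight. The grid Laplacian $L=\mathcal L_k$ has weights $k_{ij}$ and is assumed connected. The closed loop of [1] is

$$
\begin{aligned}
\dot\delta&=\omega, & \dot\omega&=M(-L\delta-D\omega+u+p^m),\\
\dot z&=\omega^{\rm ref}\mathbf 1-\omega-\gamma\mathcal L_cz, & u&=K^P(\omega^{\rm ref}\mathbf 1-\omega)+K^Iz .
\end{aligned}\tag{1}
$$

The inverse inertia $M$, the damping $D$ and the gains $K^P,K^I$ are positive diagonal matrices. The load $p^m$ is constant, and $\gamma>0$ is the averaging gain.

A connected Laplacian $H$ is *compatible* with $L$ if $x^TLHx\ge0$ for all $x\in\mathbb R^n$. It is *strictly compatible* if the inequality is strict for all nonconstant $x$. The strict inequality itself forces $H$ to be connected. The problem is to find a compatible $\mathcal L_c$ with few edges.

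We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $U_v$ for row $v$ of a matrix $U$. The weights of Laplacians $H,H'$ are $h_{ij},h'_{ij}$. Vector and matrix inequalities are entrywise, logarithms are natural, and $C$ denotes absolute constants.

Besides Brouwer's theorem, we use three classical facts.

- $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$ (Golden–Thompson).
- The Gaussian maximizes entropy among distributions with a given covariance.
- Affine images of log-concave random vectors are log-concave, and a nonnegative log-concave random variable $X$ satisfies $\operatorname{Var}X\le(\mathbb EX)^2$ [17].

## III. Communication along the transmission lines

The simplest approach is to keep some of the lines as communication links and reweight them. The following result shows its limits.

**Theorem 1.** *For every sufficiently large integer $\ell$ there is a grid with $n=2\ell^2+\ell$ buses and equal line weights such that every compatible Laplacian whose edges are lines of the grid has at least $\ell^3/2000$ edges.*

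*Proof.* Take $\ell$ *hubs* and $\ell^2$ *inner buses*, and join every hub to every inner bus. Attach $\ell$ pendant buses to each hub. All lines have weight $1/\ell$. Below, $v$ ranges over hubs and $j$ over inner buses.

Let $H$ be compatible and supported on the lines. Let $a_v$ and $b_v$ be the total $H$-weight from $v$ to the inner buses and to its pendant buses, respectively. Both are positive by connectivity. Put $d_j=\sum_vh_{vj}$, and normalize $H$ so that $\sum_va_v=\sum_jd_j=1$.

Fix $x$ on the hubs and inner buses, and set

$$F_v=\frac1\ell\sum_j(x_v-x_j),\qquad \Phi_v=\sum_jh_{vj}(x_v-x_j).$$

Give all pendant buses of $v$ the value $x_v+s$. Together with $v$, they contribute $b_vs^2/\ell+(F_v-s)(\Phi_v-b_vs)$ to $(Lx)^T(Hx)$. The minimum over $s$ is

$$\frac1{\ell+1}\Big(F_v\Phi_v-\frac{\ell\,(b_vF_v-\Phi_v)^2}{4b_v}\Big).$$

Compatibility therefore implies

$$\sum_v\frac{(b_vF_v-\Phi_v)^2}{8b_v}\le\sum_v\frac{F_v\Phi_v}{\ell+1}+\sum_j(Lx)_j(Hx)_j.\tag{2}$$

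If $x$ vanishes on the inner buses and has mean $\bar x$ on the hubs, then (2) gives

$$\sum_v\frac{(\ell b_v-a_v)^2}{8b_v}x_v^2\le\sum_va_vx_v^2+\bar x\sum_va_vx_v.\tag{3}$$

The indicator of one hub yields $(\ell b_v-a_v)^2\le16a_vb_v$. If $\ell b_v>2a_v$, this implies $\ell^2b_v^2/4<8\ell b_v^2$. Hence $b_v\le2a_v/\ell$ for every hub when $\ell\ge32$.

Suppose that $H$ has fewer than $\ell^3/2000$ edges. Call a hub *thin* if it has fewer than $\ell^2/1000$ inner neighbors in $H$. At least half of the hubs are thin. Let $\alpha$ be the sum of $a_v$ over the thin hubs. In (3), take $x_v=-5$ on thin hubs and $x_v=1$ on the others, so that $\bar x\le-2$. If $\alpha<1/36$, the right side is at most $1+24\alpha-2(1-6\alpha)<0$, which is impossible. So some thin hub $v_0$ has $a_{v_0}\ge1/(36\ell)$.

Let $T$ be the set of inner neighbors of $v_0$ in $H$. Put $\beta=|T|/\ell^2<10^{-3}$ and $d(T)=\sum_{j\in T}d_j$. Take $x=0$ on the hubs, $x_j=1-\beta$ on $T$, and $x_j=-\beta$ on the other inner buses. Then all $F_v$ vanish, and (2) gives

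$$\frac{\ell}{16}\sum_v\frac{\Phi_v^2}{a_v}\le\sum_jd_jx_j^2\le\min\{1,\ d(T)+\beta^2\}.\tag{4}$$

Since $\sum_v\Phi_v=\beta-d(T)$, the Cauchy–Schwarz inequality and (4) give $(d(T)-\beta)^2\le16/\ell$. Also $\Phi_{v_0}=-(1-\beta)a_{v_0}$. Keeping only this term in (4), we obtain

$$\frac{(1-\beta)^2}{576}\le\beta+\beta^2+\frac4{\sqrt\ell}.$$

For $\beta<10^{-3}$ and large $\ell$, this is false. ∎

## IV. Sparse communication by freely placed links

We now allow a link between any two buses. Define the compact convex set

$$\mathcal S=\{\sigma\in\mathbb R^n:\ \sigma\ge\mathbf 1,\ \mathbf 1^T\sigma\le3n\}.$$

**Theorem 2.** *For every connected Laplacian $L$ there are $\sigma\in\mathcal S$ and a Laplacian $\mathcal L_c$ with at most $Cn\log^8n$ edges such that*

$$x^TL\mathcal L_cx\ge\frac1{C\log n}\sum_v\frac{(Lx)_v^2}{\sigma_v}\qquad\text{for all }x\in\mathbb R^n.$$

*In particular, $\mathcal L_c$ is strictly compatible with $L$.*

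**Note 1.** The constant does not depend on the line weights. The proof builds a dense graph in which the coupling at bus $v$ is weakened by roughly the factor $\sigma_v$. A fixed point argument chooses $\sigma$ so that no bus obstructs sparsification, as the hubs of Theorem 1 do.

### A. A family of compatible graphs

Regard $L$ as a resistor network, attach a terminal to each bus $v$ through a resistance $r_v$, and eliminate the original buses. The result is the matrix $H_r$ below.

**Lemma 3.** *Let $r\ge0$, $R=\operatorname{diag}(r)$ and $P=(I+RL)^{-1}$. Then $P\ge0$, $P\mathbf 1=\mathbf 1$, and $H_r=LP=P^TL$ is a Laplacian. Moreover:*

*(a) $PLr\le(\log n)\mathbf 1$.*

*(b) If $Lr\ge-\mathbf 1$, then $x^TLH_rx\ge\frac12\sum_{v:\,r_v=0}(Lx)_v^2$ for all $x$.*

*Proof.* The matrix $I+RL$ has nonpositive off-diagonal entries and row sums one. Hence $P$ exists, $P\ge0$ and $P\mathbf 1=\mathbf 1$. The identity $L(I+RL)=(I+LR)L$ gives $LP=P^TL$. For $r>0$, the matrix $H_r=R^{-1}(I-P)$ has nonpositive off-diagonal entries and zero row sums. The case $r\ge0$ follows by continuity.

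(a) By continuity we may assume $r>0$. Then $P>0$, since $L$ is connected. Let $\pi=P^Te_a$, where $e_a$ is a coordinate vector. This is a probability vector with $LR\pi=e_a-\pi$. The inequality $\pi_i-\pi_j\le\pi_i\log(\pi_i/\pi_j)$, applied in both orders, gives

$$(\pi_i-\pi_j)(r_i-r_j)\le(\log\pi_i-\log\pi_j)(r_i\pi_i-r_j\pi_j).$$

Summing over the lines with weights $k_{ij}$ yields

$$(PLr)_a=\pi^TLr\le(\log\pi)^TLR\pi=\log\pi_a-\sum_i\pi_i\log\pi_i\le\log n.$$

(b) Put $f=Lx$ and $\varphi=H_rx$, so that $f=\varphi+LR\varphi$. Expanding over the lines gives

$$
\begin{aligned}
f^T\varphi&=\sum_v\Big(1+\tfrac12(Lr)_v\Big)\varphi_v^2+\sum_{i<j}k_{ij}\frac{r_i+r_j}2(\varphi_i-\varphi_j)^2\\
&\ge\frac12\sum_v\Big[\varphi_v^2+\sum_jk_{vj}r_j(\varphi_v-\varphi_j)^2\Big].
\end{aligned}
$$

If $r_v=0$, then $\beta:=\sum_jk_{vj}r_j=-(Lr)_v$ lies in $[0,1]$, and

$$f_v=(1-\beta)\varphi_v+\sum_jk_{vj}r_j(\varphi_v-\varphi_j).$$

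This is a convex combination, so $f_v^2$ is at most the bracket belonging to $v$. ∎

We combine these graphs over dyadic levels. Let $\Theta$ consist of the powers of two from $4$ up to the first one that is at least $3n$. Put $J=|\Theta|=O(\log n)$.

For $\kappa\ge1$, call a pair $(\sigma,H)$ *$\kappa$-admissible* if $\sigma\in\mathcal S$ and $H$ is a Laplacian of the form $H=L\Pi$, with $\Pi\ge0$ and $\Pi\sigma\le\kappa\mathbf 1$.

**Lemma 4.** *There are continuous maps $\sigma\mapsto H(\sigma)$ and $\sigma\mapsto q(\sigma)\in\mathbb R^n$ on $\mathcal S$ with the following properties. The pair $(\sigma,H(\sigma))$ is $J(1+\log n)$-admissible, $q(\sigma)\ge0$, and $\mathbf 1^Tq(\sigma)\le3n$. If $q(\sigma)\le3\sigma$, then*

$$x^TLH(\sigma)x\ge\frac1{12J}\sum_v\frac{(Lx)_v^2}{\sigma_v}\qquad\text{for all }x.\tag{5}$$

*Proof.* For $\theta\in\Theta$, let $r^\theta$ minimize

$$\tfrac12r^TLr+(\mathbf 1-\sigma/\theta)^Tr\qquad\text{over }r\ge0.$$

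The quadratic part is positive definite on $\mathbf 1^\perp$, and the slope along $\mathbf 1$ is at least $n/4$. Hence the minimizer exists, is unique, and is bounded uniformly in $\sigma\in\mathcal S$. It is therefore continuous in $\sigma$.

The optimality conditions state that

$$q^\theta:=\sigma-\theta Lr^\theta\le\theta\mathbf 1,\quad\text{with equality wherever }r^\theta_v>0.\tag{6}$$

Thus $q^\theta$ is the divisible sandpile obtained by spreading the mass $\sigma$ to height at most $\theta$. Where $r^\theta_v=0$ we have $(Lr^\theta)_v\le0$, so $q^\theta\ge0$ everywhere. Also $\mathbf 1^Tq^\theta=\mathbf 1^T\sigma$. For the largest $\theta$ we have $\sigma\le\theta\mathbf 1$, and hence $r^\theta=0$.

Let $P_\theta$ be the matrix of Lemma 3 for $r^\theta$, and set

$$\Pi=\sum_\theta\theta^{-1}P_\theta,\qquad H(\sigma)=L\Pi,\qquad q(\sigma)=\frac1J\sum_\theta q^\theta.$$

By (6), $\sigma/\theta\le\mathbf 1+Lr^\theta$. Lemma 3(a) then gives $\Pi\sigma\le J(1+\log n)\mathbf 1$, and Lemma 3(b) applies to every $r^\theta$.

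Let $\theta_v$ be the smallest level with $r_v^\theta=0$. By Lemma 3(b),

$$x^TLH(\sigma)x\ge\sum_v\frac{(Lx)_v^2}{2\theta_v}.$$

Assume that $q(\sigma)\le3\sigma$. If $\theta_v>4$, then (6) gives $\theta_v/2=q_v^{\theta_v/2}\le Jq_v(\sigma)\le3J\sigma_v$. So $\theta_v\le6J\sigma_v$ in all cases, which proves (5). ∎

### B. Local structure of the flows

The next lemma shows that vector-valued flows at a bus lie close to a subspace of logarithmic dimension, on average over the buses.

**Lemma 5.** *Let $(\sigma,H)$ be $\kappa$-admissible, let $H'$ be a Laplacian with $H'\sigma=H\sigma$, and let $U\in\mathbb R^{n\times n}$. There are subspaces $S_v\subseteq\mathbb R^n$ of dimension at most $4\log n$ such that*

$$\sum_{v,j}\sigma_vh'_{vj}\operatorname{dist}(U_v-U_j,S_v)\le\sqrt{8\log n}\,\Big(2\kappa\sum_v|(LU)_v|+\sum_v\sigma_v|((H'-H)U)_v|\Big).$$

*Proof.* We first find such subspaces, numbers $c_v$, and vectors $y_v$ with $|y_v|^2\le2\log n$, for which

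$$\operatorname{dist}(U_v-U_j,S_v)\le2\big(\langle y_v,U_v-U_j\rangle-c_v+c_j\big)\qquad\text{for all }v,j.\tag{7}$$

Equal rows will receive equal data, so in this construction $v$ ranges over the $N\le n$ distinct rows.

Let $g$ be a standard Gaussian vector, and minimize

$$\mathbb E\max_v\big(\langle g,U_v\rangle-c_v\big)+\frac1N\sum_vc_v$$

over $c$. This function is unchanged by adding a constant to $c$, and it is at least $\frac1N\sum_vc_v-\min_vc_v$. So a minimizer exists. Ties have probability zero, and differentiation shows that the polyhedron on which $v$ attains the maximum has Gaussian measure $1/N$.

Condition $g$ on this polyhedron. The conditional law is log-concave and has relative entropy $\log N$ with respect to the standard Gaussian. Let $y_v$ be its mean, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of its covariance. The maximum entropy property gives

$$|y_v|^2+\sum_i(\lambda_i-1-\log\lambda_i)\le2\log n.$$

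Each summand is nonnegative, and it exceeds $1/2$ when $\lambda_i<1/4$. Let $S_v$ be spanned by the eigenvectors with $\lambda_i<1/4$. Then $\dim S_v\le4\log n$.

Under the conditional law, $\langle g,U_v-U_j\rangle-c_v+c_j$ is nonnegative and log-concave. Its mean is therefore at least its standard deviation, which is at least $\frac12\operatorname{dist}(U_v-U_j,S_v)$. This proves (7).

Summing (7) over $j$ with weights $k_{vj}$ shows that

$$(Lc)_v\le\langle y_v,(LU)_v\rangle\le\sqrt{2\log n}\,|(LU)_v|.$$

Summing (7) with weights $\sigma_vh'_{vj}$ bounds the left side of the lemma by

$$2\sqrt{2\log n}\sum_v\sigma_v|(H'U)_v|-2\sigma^TH'c.\tag{8}$$

Put $\psi=\Pi\sigma$, so that $0\le\psi\le\kappa\mathbf 1$ and $H'\sigma=L\psi$. Then

$$-\sigma^TH'c=(\kappa\mathbf 1-\psi)^TLc\le\kappa\sqrt{2\log n}\sum_v|(LU)_v|.$$

Since $H=\Pi^TL$ by symmetry, we also have

$$\sum_v\sigma_v|(HU)_v|\le\sum_v\psi_v|(LU)_v|\le\kappa\sum_v|(LU)_v|.$$

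Inserting these bounds in (8), with $H'=H+(H'-H)$, completes the proof. ∎

For a $\kappa$-admissible pair $(\sigma,H)$, let $W=\operatorname{diag}(\sigma)^{1/2}$, and let $Q$ be the orthogonal projection onto $(W\mathbf 1)^\perp$. With $L^+$ the pseudoinverse, put

$$G=L^+WQ,\qquad\Lambda=2\kappa\sqrt{8\log n}.$$

Then $LG=WQ$, and $GW^{-1}Lx-x$ is a constant vector for every $x$. Define the *residual* of bus $v$ by

$$\nu_v=\min_{\dim S\le4\log n}\ \sum_jh_{vj}\operatorname{dist}(G_v-G_j,S).\tag{9}$$

The minimum runs over a compact set of orthogonal projections, so $\nu_v$ is continuous in $(\sigma,H)$. Since $|(LG)_v|\le\sqrt{\sigma_v}\le\sigma_v$, Lemma 5 with $H'=H$ and $U=G$ gives

$$\sum_v\sigma_v\nu_v\le3n\Lambda.\tag{10}$$

### C. Removing links

**Lemma 6.** *Let $(\sigma,H)$ be $\kappa$-admissible, $\tau>0$ and $0<\varepsilon\le1$. Let $n_\tau$ be the number of buses with $\nu_v>\tau$. There is a Laplacian $H'$, supported on at most*

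$$m_0=C\big(n\,n_\tau+\varepsilon^{-2}\Lambda(\Lambda+\tau)\,n\log n\big)$$

*edges of $H$, such that $|W(H'-H)x|\le\varepsilon|W^{-1}Lx|$ for all $x$.*

*Proof.* Fix minimizing subspaces $S_v$ in (9), and put $\rho_{vj}=\operatorname{dist}(G_v-G_j,S_v)$. Starting from $H'=H$, we remove edges in rounds while maintaining

$$H'\sigma=H\sigma,\qquad\sum_jh'_{vj}\rho_{vj}=\nu_v\ \text{ for all }v,\qquad\|W(H'-H)G\|\le\varepsilon.\tag{11}$$

The last condition, applied to the vector $W^{-1}Lx$, gives the required inequality.

Suppose that $H'$ has $m>m_0$ edges. For $t\in\mathbb R^m$, let $\Delta(t)$ be formed like a Laplacian from the signed weights $t_eh'_e$. Put $E(t)=W\Delta(t)G$, so that

$$E(t)_v=\sqrt{\sigma_v}\sum_jt_{vj}h'_{vj}(G_v-G_j).\tag{12}$$

The vectors $t$ for which $H'+\Delta(t)$ satisfies the equalities in (11) form a subspace $\mathcal T$ of codimension at most $2n$. Set $V=9\cdot10^4\,\Lambda(\Lambda+\tau)n/m$.

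*Step 1: directions of small error.* Let $X,Y$ be positive semidefinite with traces at most one. We claim that

$$\|X^{1/2}E(t)\|_F^2+\|E(t)Y^{1/2}\|_F^2\le\frac Vm|t|^2\tag{13}$$

on a subspace of $\mathcal T$ of dimension at least $3m/4$.

Apply Lemma 5 to $U=GY^{1/2}$. By Cauchy–Schwarz and (11),

$$\sum_v|(LU)_v|\le\sqrt{3n}\,\|QY^{1/2}\|_F\le\sqrt{3n},$$

$$\sum_v\sigma_v|((H'-H)U)_v|\le\sqrt{3n}\,\|W(H'-H)GY^{1/2}\|_F\le\sqrt{3n}.$$

We obtain subspaces $S'_v$ for which $\rho'_{vj}=\operatorname{dist}(U_v-U_j,S'_v)$ satisfies

$$\sum_{v,j}\sigma_vh'_{vj}\rho'_{vj}\le3\Lambda\sqrt n.\tag{14}$$

Impose two families of linear constraints on $t\in\mathcal T$.

1. For every $v$, row $v$ of $E(t)$ is orthogonal to $S_v$, and row $v$ of $E(t)Y^{1/2}$ is orthogonal to $S'_v$. These are at most $8n\log n$ constraints.
2. We set $t_e=0$ if $e=\{v,j\}$ has an endpoint $v$ with $\nu_v>\tau$, or $\sigma_vh'_{vj}\rho_{vj}>300\Lambda n/m$, or $\sigma_vh'_{vj}\rho'_{vj}>300\Lambda\sqrt n/m$. By (10), (11) and (14), these are at most $n\,n_\tau+2m/100$ constraints.

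Under the first family, each difference in (12) may be replaced by its component orthogonal to $S_v$. The same holds for $E(t)Y^{1/2}$ and $S'_v$. Hence

$$E(t)=\sum_et_eZ_e,\qquad E(t)Y^{1/2}=\sum_et_eZ'_e,$$

where we take $Z_e=Z'_e=0$ for the edges in the second family. For any other edge $e=\{v,j\}$, only rows $v$ and $j$ of these matrices can be nonzero. Row $v$ has norm $\sqrt{\sigma_v}h'_{vj}\rho_{vj}$ in $Z_e$ and $\sqrt{\sigma_v}h'_{vj}\rho'_{vj}$ in $Z'_e$. The thresholds, together with (11), (14) and $\sigma\ge\mathbf 1$, give

$$\sum_e\|X^{1/2}Z_e\|_F^2\le2\sum_{v:\,\nu_v\le\tau}X_{vv}\frac{300\Lambda n}m\nu_v\le\frac{600\Lambda\tau n}m,\qquad\sum_e\|Z'_e\|_F^2\le\frac{900\Lambda^2n}m.$$

On the constrained subspace, the left side of (13) thus agrees with a positive semidefinite quadratic form on $\mathbb R^m$ of trace at most $V/100$. At most $m/100$ of its eigenvalues exceed $V/m$, and we require $t$ to be orthogonal to their eigenvectors. The total number of constraints is at most $2n+8n\log n+n\,n_\tau+3m/100$. This is at most $m/4$ when $C$ is large, which proves the claim.

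*Step 2: a walk in the cube.* Put $\eta=\sqrt{\log(2n)/V}$ and

$$\hat E(t)=\begin{bmatrix}0&E(t)\\E(t)^T&0\end{bmatrix},\qquad\Psi(t)=\log\operatorname{tr}e^{\eta\hat E(t)}.$$

Fix $s_0>0$ such that $\eta s_0\|E(d)\|\le1$ for all unit vectors $d$. Start at $t=0$, and repeat the following move while fewer than $m/2$ coordinates of $t$ equal $\pm1$.

Let $B=e^{\eta\hat E(t)}/\operatorname{tr}e^{\eta\hat E(t)}$, and let $X,Y$ be its diagonal blocks. In the subspace of Step 1, choose a unit vector $d$ that vanishes on the coordinates equal to $\pm1$ and satisfies $d^Tt=0$ and $\operatorname{tr}(B\hat E(d))=0$. This is possible because $3m/4>m/2+2$. Move to $t+sd$, where $s\le s_0$ is the largest step that stays in $[-1,1]^m$.

The quantity $\operatorname{tr}(B\hat E(d)^2)$ is the left side of (13) at $d$. The Golden–Thompson inequality and the bound $e^y\le1+y+y^2$ for $|y|\le1$ therefore give

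$$\Psi(t+sd)\le\Psi(t)+\eta^2s^2V/m.$$

Each move increases $|t|^2$ by $s^2$, so the squared steps sum to at most $m$. Each move either has $s=s_0$ or brings a new coordinate to $\pm1$, so the walk terminates. At the end, $t\in\mathcal T$ and

$$\|E(t)\|\le\frac{\Psi(t)}\eta\le\frac{\log(2n)+\eta^2V}\eta=2\sqrt{V\log(2n)}.$$

*Step 3: iteration.* After replacing $t$ by $-t$ if necessary, at least $m/4$ coordinates equal $-1$. Then $H'+\Delta(t)$ is a Laplacian with at most $3m/4$ edges, and it becomes the new $H'$.

The edge counts at the start of successive rounds decrease geometrically and all exceed $m_0$. After any number of rounds, the accumulated error is therefore at most

$$600\sqrt{\frac{\Lambda(\Lambda+\tau)\,n\log(2n)}{m_0}}\ \sum_{i\ge0}(3/4)^{i/2}.$$

This is at most $\varepsilon$ when $C$ is large. Thus (11) persists until at most $m_0$ edges remain. ∎

**Remark 1.** The exponent $3/2$ in Theorem 1 cannot be raised. The pair $(\mathbf 1,L)$ is $1$-admissible, and $n_\tau\le3n\Lambda/\tau$ by (10). With $\tau=\sqrt{n/\log n}$ and $\varepsilon=1/2$, Lemma 6 gives a reweighted subgraph with $O(n^{3/2}\log n)$ edges and $x^TLH'x\ge\frac12|Lx|^2$.

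### D. Choice of the weights

Inequality (10) bounds the residuals on average. We now choose $\sigma$ so that each of them is small.

*Proof of Theorem 2.* Take $H(\sigma)$ and $q(\sigma)$ from Lemma 4. Then $\kappa=J(1+\log n)$ and $\Lambda=O(\log^{5/2}n)$. Let $\nu_v(\sigma)$ be the residuals of $(\sigma,H(\sigma))$, and consider the continuous map

$$\sigma\longmapsto\Big(1+\frac{q_v(\sigma)}3+\frac{\sigma_v\nu_v(\sigma)}{3\Lambda}\Big)_{v=1}^n.$$

By Lemma 4 and (10), each of the three terms is nonnegative and sums to at most $n$. The map thus sends $\mathcal S$ into itself, and Brouwer's theorem gives a fixed point $\sigma$. At this point $q(\sigma)\le3\sigma$, so (5) holds. Moreover, $\nu_v\le3\Lambda$ for every $v$.

Apply Lemma 6 with $\tau=3\Lambda$ and $\varepsilon=1/(24J)$, and let $\mathcal L_c=H'$. Since $n_\tau=0$, the number of edges is $O(J^2\Lambda^2n\log n)=O(n\log^8n)$. Finally,

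$$x^TL\mathcal L_cx\ge x^TLH(\sigma)x-|W^{-1}Lx|\,|W(\mathcal L_c-H(\sigma))x|\ge\frac{|W^{-1}Lx|^2}{24J}.\qquad∎$$

## V. Power transmission systems

We return to the closed loop (1). Part (a) of the next lemma is the criterion of [1] in its strict form. Part (b) describes the sense in which compatibility is necessary.

**Lemma 7.** *Let $\mathcal L_c$ be connected, and allow $K^I$ in (1) to be any symmetric positive definite matrix.*

*(a) Suppose that $\mathcal L_c$ is strictly compatible. For each $K^I$ and all sufficiently small $\gamma>0$, the system matrix has a simple zero eigenvalue with eigenvector $(\delta,\omega,z)=(\mathbf 1,0,0)$, and all other eigenvalues have negative real part.*

*(b) Suppose that $\mathcal L_c$ is not compatible. For some $K^I$, not necessarily diagonal, and all sufficiently small $\gamma>0$, there is an eigenvalue with positive real part.*

**Note 2.** The argument in [1] tests a nonsymmetric matrix polynomial on real vectors, which does not by itself locate the nonreal roots. We therefore give a separate proof.

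*Proof.* Drop the constant inputs. Put $N=(L+K^I)^{-1}L$, $\zeta=z+\delta$ and $\xi=\delta-(I-N)\zeta$. Then

$$
\begin{aligned}
\dot\xi&=\omega+\gamma(I-N)\mathcal L_c(N\zeta-\xi),\\
\dot\omega&=-M(L+K^I)\xi-M(D+K^P)\omega,\\
\dot\zeta&=-\gamma\mathcal L_c(N\zeta-\xi).
\end{aligned}
$$

At $\gamma=0$ the system matrix is block diagonal. The $(\xi,\omega)$ block is a mechanical system with positive definite mass, damping and stiffness, so it is Hurwitz. The $\zeta$ block is zero. For small $\gamma$, $2n$ eigenvalues therefore stay in the open left half plane. By first-order perturbation of a semisimple eigenvalue [18, Ch. II], the others are $-\gamma\mu+o(\gamma)$. Here $\mu$ runs with multiplicity over the eigenvalues of $\mathcal L_cN$, which are those of $N\mathcal L_c$.

(a) If $N\mathcal L_cx=\mu x$ for a nonconstant complex vector $x$, then

$$\operatorname{Re}\mu=\frac{\operatorname{Re}(x^*L\mathcal L_cx)}{x^*(L+K^I)x}>0.$$

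Constant vectors give $\mu=0$. This eigenvalue is simple, because $N\mathcal L_cx=\mathbf 1$ would imply $\mathbf 1^TK^I\mathbf 1=\mathbf 1^TL\mathcal L_cx=0$. So $3n-1$ eigenvalues of the closed loop have negative real part. The remaining one is zero, since $(\mathbf 1,0,0)$ is always in the kernel.

(b) Choose $x$ such that $y=-L\mathcal L_cx$ satisfies $x^Ty>0$. The matrix $K_0=I-xx^T/|x|^2+yy^T/(x^Ty)$ is positive definite, and $K_0x=y$. With $K^I=sK_0$ and $s\to\infty$, the matrix $sN\mathcal L_c$ tends to $K_0^{-1}L\mathcal L_c$, which has the eigenvalue $-1$. So for large $s$, some $\mu$ has negative real part. ∎

**Corollary 8.** *Every connected grid admits one communication graph with $O(n\log^8n)$ links and the following property. For all positive diagonal $M,D,K^P,K^I$ there is $\bar\gamma>0$ such that, for $0<\gamma<\bar\gamma$ and every constant $p^m$, each solution of (1) satisfies $\omega(t)\to\omega^{\rm ref}\mathbf 1$ and $u(t)\to kK^I\mathbf 1$ for some $k\in\mathbb R$.*

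*Proof.* Take $\mathcal L_c$ from Theorem 2. By Lemma 7(a), the state converges to an equilibrium modulo common shifts of $\delta$. At this equilibrium $\omega=\hat\omega\mathbf 1$ and $\dot z=0$. Summing the equations for $z$ gives $\hat\omega=\omega^{\rm ref}$. Then $\mathcal L_cz=0$, so $z=k\mathbf 1$ and $u=kK^I\mathbf 1$. ∎

**Remark 2.** In the unit-gain DC microgrid model of [4], current sharing is governed by $\mathcal L_cAL$, where the positive diagonal matrix $A$ contains the inverse ratings. The analysis there assumes that $A=I$ or that the product is symmetric. This product has the same spectrum as $AL\mathcal L_c$. For the graph of Theorem 2, the computation in Lemma 7(a), with $A^{-1}$ in place of $L+K^I$, shows that zero is a simple eigenvalue and that all others have positive real part, for every $A$.

## VI. Discussion and Conclusions

We have determined, up to logarithmic factors, how many links the condition $x^T\mathcal L_k\mathcal L_cx\ge0$ requires in the worst case. The answer is $n$ when links may be placed freely, and $n^{3/2}$ when they must follow the lines. A single sparse graph serves all power sharing ratios, although the admissible averaging gain depends on the system parameters.

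The upper bound is an existence result with large constants. It uses a fixed point theorem, and we give no efficient algorithm. The lower bound concerns compatibility, so it does not exclude sparser subgraphs that are stable for all diagonal gains for another reason. Whether $O(n)$ freely placed links always suffice remains open.
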